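# Approximation Schemes for Pair-Dense Instances of Min 3Sat, Min 4Sat and Related Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

An instance of a boolean constraint satisfaction problem on $n$ variables is *pair-dense* if every variable occurs in $\Omega(\lambda n)$ constraints, where $\lambda$ is the largest number of constraints that share two variables. Dense instances are pair-dense. So are Steiner systems, in which a variable is read only $\Theta(n)$ times. For pair-dense instances we give a deterministic polynomial time approximation scheme for Min 3Sat and Min E3-Lin2, and a scheme running in time $n^{O(\log n)}$ for Min 4Sat and Min E4-Lin2. Under the randomized Gap-ETH, this time cannot be improved to $n^{o(\log n)}$. More generally, under the randomized ETH, the pair-dense problem given by a fragile constraint applied to literals has a polynomial time approximation scheme if and only if the constraint has degree at most three as a real polynomial.

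## 1 Introduction

This paper asks how often a variable must be read before a minimum constraint satisfaction problem becomes easy to approximate. We are given constraints, each on at most $k$ of $n$ boolean variables, and we want to satisfy as few of them as possible. The main examples are Min $k$Sat, whose constraints are clauses, and Min E$k$-Lin2, whose constraints are linear equations modulo 2.

Arora, Karger and Karpinski [AKK95] gave approximation schemes for maximization problems with $\Omega(n^k)$ constraints. Bazgan and Karpinski [BK00] studied minimization on *dense* instances, in which every variable is read $\Omega(n^{k-1})$ times. Their preliminary report states a scheme for all constraints, but a restriction is needed: adding all conjunctions $x_i\wedge y_j$ with $n$ new variables $y_j$ makes any Min 2DNF instance dense and keeps its optimum. The journal version [BFK03] gives schemes for Min $k$Sat and Min E$k$-Lin2. Karpinski and Schudy [KS09] extended these to all *fragile* constraints, with running time $O(n^k)+2^{O(1/\varepsilon^2)}$.

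Later work has varied the density condition. Complete instances are studied in [ALS25] and [CFLL26]. Fotakis, Lampis and Paschos [FLP16] gave subexponential schemes for maximization with $n^{k-1+\Omega(1)}$ constraints, and showed under ETH that $\Omega(n^{k-1})$ constraints do not suffice. Alev, Jeronimo and Tulsiani [AJT19] gave additive approximations on high-dimensional expanders.

The sampling step of [BK00] looks only at pairs. It counts the neighbors of a literal in the multigraph obtained by replacing every clause with a clique. This suggests our question: *is it enough for the neighbor graph to be dense?*

We call such instances pair-dense. The extreme case is a *linear* instance, where two constraints share at most one variable, with $\Omega(n)$ reads of every variable. It has only $\Theta(n^2)$ constraints, whatever $k$ is. The constraints through a variable are otherwise disjoint, so it has no local expansion either. For $k\ge3$ the schemes above do not cover it.

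We prove that the answer depends on the degree $d$ of the constraints as real polynomials. Clauses and equations on $k$ variables have $d=k$. For a fragile constraint applied to literals, the results on pair-dense instances are as follows.

| Degree | Deterministic scheme | Impossible under randomized Gap-ETH, even on linear instances |
|---|---|---|
| $d=3$ | time $n^{O_\varepsilon(1)}$ | time $g(\varepsilon)\,n^{O(1)}$ |
| $d=4$ | time $n^{O_\varepsilon(\log n)}$ | time $n^{o(\log n)}$ |
| $d\ge5$ | left open | time $\exp(o(\log^{d-2}n))$ |

For maximization the same results hold without fragility.

The main result is the scheme for degree four. We compute a list of $n^{O(\log n)}$ vectors that approximates the gradient of the objective function at every assignment. The closest earlier bound is the Gaussian width estimate of Briët and Gopi [BG17]. For linear instances it implies that such lists exist with polynomial size in degree three, and with size $\exp(O(\sqrt n\log n))$ in degree four.

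The quantity $\log^2n$ also bounds the dimension of binary linear 3-query locally correctable codes. This was proved in [JM26], following [KM24a], [AG24] and [KM24b]. Those papers deal with words that pass all or nearly all of their checks, whereas our optimum may be only slightly better than a random assignment.

Our construction uses the tensor power encoding of Kerenidis and de Wolf [KW04] and the long chains of constraints of Kothari and Manohar [KM24a]. It also uses the idea of Lloyd, Mohseni and Rebentrost [LMR14] of exponentiating a matrix by spending one copy of a vector per step. The new ingredient is a signed combination of chains of all lengths with bounded Frobenius norm (Lemma 9).

Section 2 contains the definitions. Section 3 gives the reductions and the lower bounds, Section 4 the approximation schemes, and Section 5 the resulting classification.

## 2 Preliminaries

**Constraints.** Variables take values in $\{-1,1\}$. A *constraint* is a non-constant function $f:\{-1,1\}^j\to\{0,1\}$, $j\le k$, applied to $j$ distinct variables. It is satisfied when its value is 1. Its *degree* is that of its multilinear expansion $\sum_S\hat f(S)x_S$, where $x_S=\prod_{v\in S}x_v$.

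Following [KS09], $f$ is *fragile* if $f(x)+f(x')\ge1$ whenever $x$ and $x'$ differ in exactly one coordinate. Clauses and linear equations are fragile.

Min $k$CSP
**Input:** A collection $F$ of constraints, each on at most $k$ of the variables $x_1,\dots,x_n$.
**Output:** An assignment $x$ minimizing the number $P_F(x)$ of satisfied constraints.

We regard $P_F$ as a multilinear polynomial and write $opt(F)$ for its minimum. In Min CSP($f$), every constraint is the fixed function $f$ applied to literals of distinct variables. Max CSP($f$) is the maximization version. An *approximation scheme* achieves ratio $1+\varepsilon$ for every fixed $\varepsilon>0$. It is a PTAS if it runs in polynomial time.

**Density.** The *neighbor graph* of $F$ has the variables as vertices, and one edge $uv$ for each constraint containing both $u$ and $v$. Let $\lambda$ be its largest edge multiplicity, with $\lambda=1$ if there are no edges. The instance is *$\delta$-pair-dense* if every variable occurs in at least $\delta\lambda n$ constraints. It is *linear* if $\lambda=1$.

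Without repeated constraints we have $\lambda=O(n^{k-2})$. Hence an instance with $\Omega(n^{k-1})$ distinct constraints through every variable is pair-dense.

**Hypotheses.** A 3CNF formula is *$\gamma$-unsatisfiable* if every assignment falsifies at least a fraction $\gamma$ of its clauses. The *gap problem* is to distinguish such formulas from satisfiable ones. Formulas have $N$ variables and $O(N^3)$ clauses. Both hypotheses below refer to randomized algorithms.

- ETH [IPZ01] says that, for some $c>0$, 3Sat cannot be solved in time $O(2^{cN})$.
- Gap-ETH [D16], [MR17] says the same of the gap problem, for some $\gamma>0$.

By the sparsification lemma [IPZ01] and the PCP theorem with quasilinear length [D07], ETH implies that for some $\gamma,c>0$ the gap problem cannot be solved in time $2^{O(N/\log^cN)}$.

**Notation.** For matrices, $\|\cdot\|$, $\|\cdot\|_{\mathrm F}$ and $\|\cdot\|_{\mathrm{tr}}$ are the operator, Frobenius and trace norms. A symmetric matrix whose absolute row sums are at most 1 has operator norm at most 1. We put $\operatorname{sign}0=1$.

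## 3 Reductions to linear instances

We first encode a formula as a test whose queries are nearly pairwise independent, and then sample a linear instance from the test.

A *$(d,C)$-test* on $n$ variables is a random tuple $(c;v_1,\dots,v_d)$, with $c\in\{-1,1\}$ and $v_j\in[n]$, such that
$$\Pr[v_j=u,\ v_{j'}=u']\le C/n^2\qquad\text{for all } j\ne j' \text{ and } u,u'\in[n].$$
Put $val(x)=\mathbb E[c\,x_{v_1}\cdots x_{v_d}]$.

**Lemma 1** *Fix integers $d\ge3$, $t\ge1$ and a real $\gamma>0$. There are constants $C,\tau,\theta>0$ such that every 3CNF formula $\Phi$ on $N\ge t$ variables yields a $(d,C)$-test on $n$ variables, samplable in time $n^{O(1)}$, with the following properties.*

1. *$(N/t)^{1/(d-2)}\le\log n\le c_d(N/t)^{1/(d-2)}+O(\log N)$, where $c_d$ depends only on $d$.*
2. *If $\Phi$ is satisfiable, then $\max val\ge\tau$.*
3. *If $\Phi$ is $\gamma$-unsatisfiable, then $\max val\le\tau-\theta$.*

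*The exponent of the running time does not depend on $t$.*

**Proof:** Fix a prime $p\ge d$ and put $\omega=e^{2\pi\mathrm i/p}$ and $g=|1-\omega|$. The indices $s,s'$ range over $1,\dots,d-1$. Lagrange interpolation gives nonzero $\alpha_s\in\mathbb F_p$ such that $q(0)=\sum_s\alpha_sq(s)$ for every polynomial $q$ of degree at most $d-2$.

Let $m$ be least with $t\binom m{d-2}\ge N$. Give each variable $i$ of $\Phi$ its own pair $(b_i,u_i)$, where $b_i\in[t]$ and $u_i\in\mathbb F_p^m$ is a 0/1 vector of weight $d-2$.

We use the following inequalities for numbers in the complex unit disc:
$$|z-z'|^2\le2(1-\operatorname{Re}\bar zz'),\qquad\Big|\prod z_j-\prod z'_j\Big|\le\sum|z_j-z_j'|.\tag{1}$$

*The variables.* For now all variables range over $[-1,1]$. With $\zeta=e^{\pi\mathrm i/p}$, the linear form $\sum_{j=0}^{p-1}y_j(\zeta^{j+1}-\zeta^j)/2$ maps $[-1,1]^p$ onto the regular polygon whose vertices are the powers of $\zeta$. Each vertex is the image of a sign vector.

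For every $b\in[t]$, $\beta\in\mathbb F_p^*$ and $u\in\mathbb F_p^m$ take $p$ variables, and let $z(b,\beta,u)$ be this form in them. These variables make up the class $V_1$. Put
$$Q(b,\beta,u,w)=\prod_sz(b,\beta\alpha_s,u+sw),\qquad Z(b,\beta,u)=\mathbb E_{w\in\mathbb F_p^m}\,Q(b,\beta,u,w).$$

Let $D$ be a clause whose three literals have variables $i_1,i_2,i_3$, repetitions allowed. An array $\sigma=(\sigma_{rs})$, $r\le3$, of $p$th roots of unity is *accepting* if $\prod_s\sigma_{rs}=\omega^{a_r}$, where $(a_1,a_2,a_3)\in\{0,1\}^3$ is one of the seven triples that make a literal of $D$ true. For every $D$, $w\in\mathbb F_p^m$ and accepting $\sigma$ take a variable $y$, and put $h(D,w,\sigma)=(1+y)/2$. These variables make up the class $V_2$.

*The objective.* With $\kappa=32d^2/g^2$, define
$$L(D,w,\sigma)=1-\kappa\sum_{r,s}\big(1-\operatorname{Re}\bar\sigma_{rs}Z(b_{i_r},\alpha_s,u_{i_r}+sw)\big),$$
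$$H=\mathbb E_{D,w}\sum_\sigma h(D,w,\sigma)L(D,w,\sigma),\qquad\rho=1-\mathbb E_{b,\beta,u}\operatorname{Re}\overline{z(b,\beta,u)}Z(b,\beta,u).$$
Let $B=36d\sqrt{2t(p-1)}/g$ and $G=H-\frac{B^2}{2\gamma}\rho$.

*Satisfiable formulas.* Let $a\in\{0,1\}^N$ satisfy $\Phi$. Let $q_b$ be the sum, over the $i$ with $b_i=b$, of $a_i$ times the multilinear monomial with exponent vector $u_i$. It has degree at most $d-2$, and $q_{b_i}(u_i)=a_i$.

Choose signs so that $z(b,\beta,u)=\omega^{\beta q_b(u)}$. Then $Q=Z=z$ and $\rho=0$. For each $(D,w)$, the array of values $z(b_{i_r},\alpha_s,u_{i_r}+sw)$ is accepting and has $L=1$. Put $h=1$ on this array and $h=0$ on the others. Then $G=1$.

*Unsatisfiable formulas.* We show that $G\le1-\gamma/2$ on the whole cube, using the self-correction argument of [RS96]. By (1) and the Cauchy–Schwarz inequality, for every fixed $b$ and $\beta$,
$$\mathbb E_{u,w}|z(b,\beta,u)-Q(b,\beta,u,w)|\le\rho':=\sqrt{2t(p-1)\rho}.\tag{2}$$
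Put $Q_i(w)=Q(b_i,1,u_i,w)$, $X_i=\mathbb E_wQ_i(w)$ and $R_i(w)=\prod_sZ(b_i,\alpha_s,u_i+sw)$. The product
$$\prod_sQ(b_i,\alpha_s,u_i+sw,w')=\prod_{s,s'}z(b_i,\alpha_s\alpha_{s'},u_i+sw+s'w')$$
is symmetric in $w$ and $w'$. Since $(u_i+sw,w')$ is uniform, (1) and (2) show that its mean distance from $Q_i(w)$ is at most $d\rho'$. Hence $\mathbb E|Q_i(w)-Q_i(w')|\le2d\rho'$. The same two inequalities give $\mathbb E|R_i(w)-Q_i(w)|\le d\rho'$. Therefore
$$\mathbb E_w|R_i(w)-X_i|\le3d\rho'.\tag{3}$$

Give the variable $i$ of $\Phi$ the value 1 if $|X_i-\omega|<g/2$, and 0 otherwise.

If $L(D,w,\sigma)>0$, then by (1) each $\sigma_{rs}$ is at distance less than $g/(4d)$ from the corresponding value of $Z$. Thus at most one $\sigma$ has $L>0$, and $\sum_\sigma hL\le1$. For that $\sigma$ we have $|R_{i_r}(w)-\omega^{a_r}|<g/4$. If moreover $|R_{i_r}(w)-X_{i_r}|\le g/4$ for $r=1,2,3$, then $i_r$ received the value $a_r$, so $D$ is satisfied. By (3) and Markov's inequality,
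$$H\le1-\gamma+36d\rho'/g=1-\gamma+B\sqrt\rho.$$
The claim follows because $B\sqrt\rho-\frac{B^2}{2\gamma}\rho\le\gamma/2$.

*The test.* After expansion, $G$ is an average, over a uniform clause $D$ and uniform $u,w,w'\in\mathbb F_p^m$, of a fixed number of monomials of degree at most $d$ with bounded coefficients. So $G=K\,\mathbb E[c\mu]$ for a constant $K$, a random monomial $\mu$ and a random $c\in[-1,1]$.

The factors of $\mu$ from $V_1$ lie at points $u+sw$ with distinct $s\in\{0,\dots,d-1\}$, or at points $(u_i+sw)+s'w'$ with distinct $s'$. These points are uniform and pairwise independent. In the second case each is also independent of $(D,w)$, which names the single possible factor from $V_2$ up to a constant number of choices. Thus two factors of $\mu$ equal a prescribed pair in $V_j\times V_{j'}$ with probability $O(1/(|V_j||V_{j'}|))$.

Add a class $V_0=\{x_0\}$ and put
$$G'=K\,\mathbb E[c\,\mu\,x_0^{d-\deg\mu}]+2Kx_0^d.$$
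The bound on pairs still holds, and $G'=G+2K$ at $x_0=1$. If $d$ is odd or $x_0\ge0$, then $|1-x_0^j|\le2(1-x_0^d)$ for $0\le j\le d$, so $G'\le G+2K$. If $d$ is even, negating all variables preserves $G'$. Hence $\max G'=\max G+2K$.

Now $G'/(3K)$ is the mean of a random monomial with $d$ factors and a coefficient in $[-1,1]$. Replace the coefficient by a random sign with that mean. Replace each variable of $V_j$ by $|V_1||V_2|/|V_j|$ boolean copies, and each factor by an independent uniform copy.

The result is a $(d,O(1))$-test on $n=3|V_1||V_2|=p^{2m}N^{O(1)}$ variables, which gives property 1. Its value $val(x)$ is $G'/(3K)$ evaluated at the averages of the copies. So we can take $\tau=(1+2K)/(3K)$ and $\theta=\gamma/(6K)$. Rounding the coefficients to a sufficient constant precision changes these constants arbitrarily little. □

**Lemma 2** *Let $f$ have arity $k$ and degree $d\ge3$, and let $\phi=|\hat f(S)|>0$ with $|S|=d$. Put $\delta_k=1/(24k^3)$. For all $C\ge1$ and $\theta>0$ there is $\beta>0$ with the following property. From a $(d,C)$-test on sufficiently many variables $n$, one can construct in randomized polynomial time a linear $\delta_k$-pair-dense instance $F$ of* Min CSP($f$) *such that, with probability at least $0.8$ and with $M=\lfloor\beta n^2\rfloor$,*
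$$\big|P_F(x)-\hat f(\emptyset)|F|+\phi M\,val(x)\big|\le\phi M\theta/4\qquad\text{for all }x.$$

**Proof:** Let $\beta=\min\{\delta_k,\ \phi\theta/(200k^4C)\}$. Draw $M$ constraints independently as follows. Sample $(c;v_1,\dots,v_d)$, put the $v_j$ in the positions $S$, and put uniform variables in the other positions. Choose the signs of the literals uniformly, subject to their product over $S$ being $-c\operatorname{sign}\hat f(S)$.

The expected value of such a constraint at $x$ is $\hat f(\emptyset)-\phi\,val(x)$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ the sum of the $M$ values is within $\phi M\theta/20$ of its mean for all $x$.

Delete every constraint that repeats a variable or shares two variables with another constraint. A given constraint is deleted with probability at most $k^2C/n+Mk^4C/n^2$. By Markov's inequality, with probability at least $0.9$ there are at most $\phi M\theta/10$ deletions. Each changes $P_F(x)-\hat f(\emptyset)|F|$ by at most 1.

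While some variable $v$ has fewer than $\delta_kn$ occurrences, add a constraint on $v$ and $k-1$ other variables. Choose these one at a time, among the variables that have at most $n/(4k^2)$ occurrences and are not neighbors of those already chosen. There are never more than $3\delta_kn^2$ constraints, so the first condition excludes at most $12k^3\delta_kn=n/2$ variables. The chosen variables and their neighbors number at most $n/4+k$. So the choice is always possible, and the instance stays linear.

Give the added constraints independent uniform signs. Again by Hoeffding's inequality, with probability $1-o(1)$ they change $P_F(x)-\hat f(\emptyset)|F|$ by at most $\phi M\theta/20$ for all $x$. The three errors sum to less than $\phi M\theta/4$. □

**Theorem 3** *Let $f$ have arity $k$ and degree $d$. Consider linear $\delta_k$-pair-dense instances of* Min CSP($f$) *or of* Max CSP($f$).

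1. *Let $d\ge4$. Under Gap-ETH there is $\varepsilon>0$ for which no $(1+\varepsilon)$-approximation runs in time $\exp(o(\log^{d-2}n))$. Under ETH the same holds for time $\exp(\log^{d-2}n/(\log\log n)^c)$, for some constant $c$.*
2. *Let $d=3$. Under Gap-ETH there is no approximation scheme with running time $g(\varepsilon)n^{O(1)}$, for any function $g$.*

**Proof:** Apply Lemmas 1 and 2. With probability at least $0.8$, a satisfiable formula gives
$$opt(F)\le\hat f(\emptyset)|F|-\phi M(\tau-\theta/4),$$
and a $\gamma$-unsatisfiable formula gives
$$opt(F)\ge\hat f(\emptyset)|F|-\phi M(\tau-3\theta/4).$$
The two bounds differ by $\Omega(n^2)$, and $|F|\le n^2$. Hence a $(1+\varepsilon)$-approximation with a small constant $\varepsilon$ solves the gap problem. For maximization, apply the construction to $1-f$.

For part 1 take $t=1$. Then $\log^{d-2}n=\Theta(N)$, and the reduction takes time $2^{O(\sqrt N)}$. For part 2, a scheme of the stated kind would solve the gap problem in time $2^{aN/t}N^{O(1)}$, with $a$ independent of $t$. For large $t$ this contradicts Gap-ETH. □

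## 4 Approximation schemes for degree three and degree four

**Theorem 4** *Fix $k$, $d\in\{3,4\}$ and $\delta,\varepsilon\in(0,1]$. Let $F$ be an instance of* Min $k$CSP *whose constraints have degree at most $d$. In deterministic time $|F|^{O(1)}\exp(O(\log^{d-2}n))$ one can find*

1. *an assignment of value at most $opt(F)+\varepsilon\lambda n^2$;*
2. *if $F$ is $\delta$-pair-dense and its constraints are fragile, an assignment of value at most $(1+\varepsilon)opt(F)$.*

Call a multilinear polynomial $P=\sum_Sc_Sx_S$ *flat* if $\sum_{S\ni u,v}|c_S|\le1$ for all $u\ne v$. An *$\eta$-net* for $P$ is a list of vectors that contains, for every $x\in\{-1,1\}^n$, some $g$ with $\|g-\nabla P(x)\|_1\le\eta n^2$.

In Sections 4.2 and 4.3 we construct nets for flat polynomials within the time bound of the theorem. We first show how to use them.

### 4.1 The two algorithms

Write $P=P_F$. The polynomial $P/(2^k\lambda)$ is flat. So for every constant $\eta$ we have a list $\mathcal N_\eta$ that approximates every $\nabla P(x)$ within $\eta\lambda n^2$.

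Flipping $x_v$ changes $P$ by $-2x_v\partial_vP(x)$. The derivative of a single constraint lies in $[-1/2,1/2]$, and therefore
$$|\partial_vP(x)-\partial_vP(y)|\le\lambda\,|\{u\ne v:x_u\ne y_u\}|.\tag{4}$$

As in [BK00], one algorithm handles large optima and another handles small optima. The first places the variables group by group, as in [GGR98]. The second uses two greedy rounds, as in [KS09]. In both, the net takes the place of a random sample.

**1. First algorithm** (additive error $\varepsilon'\lambda n^2$)

Let $t=\lceil4/\varepsilon'\rceil$ and $\eta=\varepsilon'/(4t)$. Split the variables into groups $V_1,\dots,V_t$ of size at most $\lceil n/t\rceil$. For each $(g^1,\dots,g^t)\in\mathcal N_\eta^t$, set $x_v=-\operatorname{sign}g^r_v$ for $v\in V_r$. Return the best assignment found.

**Lemma 5** *The first algorithm returns an assignment of value at most $opt(F)+\varepsilon'\lambda n^2$.*

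**Proof:** Let $x^0$ be optimal. Given $x^{r-1}$, choose $g^r\in\mathcal N_\eta$ approximating $\nabla P(x^{r-1})$. Obtain $x^r$ by resetting the variables of $V_r$ to $-\operatorname{sign}g^r_v$, one at a time.

A variable that is flipped had $x_vg_v^r\ge0$. By (4), its flip increases $P$ by at most
$$2|g^r_v-\partial_vP(x^{r-1})|+2\lambda n/t.$$
Thus $P(x^t)-P(x^0)\le(2t\eta+2/t)\lambda n^2\le\varepsilon'\lambda n^2$. The algorithm examines $x^t$. □

**2. Second algorithm** (small optimum)

Let $\xi=\varepsilon/(16k)$, $\eta=\xi\delta^2/8$ and $\alpha=\eta/k$. For each $g\in\mathcal N_\eta$, set $y_v=-\operatorname{sign}g_v$ for all $v$, and then $y'_v=-\operatorname{sign}\partial_vP(y)$ for all $v$. Return the best $y'$.

**Lemma 6** *If $F$ is $\delta$-pair-dense, its constraints are fragile and $opt(F)<\alpha\lambda n^2$, then the second algorithm returns an assignment of value at most $(1+\varepsilon)opt(F)$.*

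**Proof:** Let $x$ be optimal and let $\Delta=\delta\lambda n$. By optimality, $x_v=-\operatorname{sign}\partial_vP(x)$ whenever this derivative is nonzero. Call $v$ *weak* if $|\partial_vP(x)|\le\Delta/4$.

By fragility, the numbers of satisfied constraints through $v$ before and after flipping $v$ sum to at least $\Delta$. They differ by $2|\partial_vP(x)|$. So a weak variable lies in at least $\Delta/4$ satisfied constraints. The number of weak variables is therefore at most
$$4k\,opt(F)/\Delta\le\xi\delta n/2.$$

Take $g$ approximating $\nabla P(x)$. If $v$ is not weak and $y_v\ne x_v$, then $|g_v-\partial_vP(x)|>\Delta/4$. There are at most $4\eta\lambda n^2/\Delta=\xi\delta n/2$ such variables. So $y$ and $x$ differ in at most $\xi\delta n$ places, and (4) gives $|\partial_vP(y)-\partial_vP(x)|\le\xi\Delta$ for every $v$.

Let $U=\{v:y'_v\ne x_v\}$. Every $v\in U$ has $|\partial_vP(x)|\le\xi\Delta$ and is therefore weak. Flipping the variables of $U$ one at a time gives
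$$P(y')-P(x)\le2|U|(\xi\Delta+\lambda|U|)\le4\xi\Delta|U|\le16k\xi\,opt(F)=\varepsilon\,opt(F).\qquad\square$$

Lemma 5 gives part 1 of Theorem 4. For part 2, run both algorithms, the first with $\varepsilon'=\varepsilon\alpha$, and keep the better result. It remains to construct the nets.

### 4.2 Nets for degree three

Running times below omit a polynomial factor in the bit length of the coefficients. The next lemma combines matrix sampling with convex programming, as in Brandão and Harrow [BH15]. The sampling is derandomized as in [WX08].

**Lemma 7** *Fix $\eta\in(0,1)$. Let $Y_1,\dots,Y_n$ be rational matrices of the same shape, with at most $M\ge2$ rows and columns and with $\|Y_a\|\le1$. In time $(nM)^{O(1)}$ one can compute a list that contains, for all vectors $u,v$ of length at most 1, some $g$ with $\mathbb E_{a\in[n]}|g_a-u^TY_av|\le\eta$.*

**Proof:** Fix a rational $\theta$ with $0<\theta\le\eta^2/63$. Put
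$$B_a=Y_a\otimes Y_a-\mathbb E_b\,Y_b\otimes Y_b,\qquad\tilde B_a=\begin{pmatrix}0&B_a\\B_a^T&0\end{pmatrix}.$$
The matrices $\tilde B_a$ have mean zero and norm at most 2, so $\mathbb E_ae^{\theta\tilde B_a}\preceq(1+4\theta^2)I$.

The Golden–Thompson inequality states that $\operatorname{tr}e^{X+X'}\le\operatorname{tr}(e^Xe^{X'})$ for symmetric $X,X'$. It lets us choose $a_1,\dots,a_s$ greedily so that
$$\operatorname{tr}\exp\Big(\theta\sum_j\tilde B_{a_j}\Big)\le2M^2e^{5\theta^2s}.$$
The constant 5 leaves room for numerical error. With $s=\lceil\theta^{-2}\ln(2M^2)\rceil$ we obtain $\|\frac1s\sum_jB_{a_j}\|\le6\theta$.

For any matrix $E$ we have $\langle Y_a,E\rangle^2=\langle Y_a\otimes Y_a,E\otimes E\rangle$. So $\|E\|_{\mathrm{tr}}\le3$ implies
$$\mathbb E_a\langle Y_a,E\rangle^2\le\frac1s\sum_j\langle Y_{a_j},E\rangle^2+54\theta.\tag{5}$$

There are $M^{O(1)}$ vectors $y\in(\theta\mathbb Z\cap[-1,1])^s$. For each of them consider the convex system
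$$\|Z\|_{\mathrm{tr}}\le1,\qquad|\langle Y_{a_j},Z\rangle-y_j|\le\theta\quad(j\le s).$$
If it is feasible, the ellipsoid method finds $Z$ satisfying it with both right-hand sides doubled. Put $(\langle Y_a,Z\rangle)_{a\le n}$ in the list.

The matrix $uv^T$ is feasible for some $y$. For the corresponding $Z$, apply (5) to $E=Z-uv^T$. The mean square error is at most $9\theta^2+54\theta\le\eta^2$. □

Nets for the homogeneous parts of a flat polynomial can be added, so it suffices to treat each degree separately. By adding unused variables and decreasing $\eta$ by a constant factor, we may assume that $n$ is a sufficiently large square. We write $\varphi=x/\sqrt n$, a unit vector.

**Lemma 8** *For fixed $\eta$, an $\eta$-net for a flat polynomial of degree at most three can be computed in time $n^{O(1)}$.*

**Proof:** In degree at most one the gradient is constant.

In degree two, $\partial_aP(x)/n=Y_a\varphi$, where the row $Y_a=(c_{ab}/\sqrt n)_b$ has length at most 1.

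In degree three, $\partial_aP(x)/n=\varphi^TY_a\varphi$, where $Y_a=(c_{abj}/2)_{b,j}$ and coefficients with a repeated index are zero. This matrix is symmetric, and by flatness its absolute row sums are at most 1.

In both cases Lemma 7 applies with $M=n$. □

### 4.3 Nets for degree four

Let $P$ be flat and homogeneous of degree four. Put $t_{abij}=c_{\{a,b,i,j\}}/2$ if the four indices are distinct, and $t_{abij}=0$ otherwise. This tensor is symmetric, and $\sum_{i,j}|t_{abij}|\le1$ for all $a,b$.

Define a matrix $U$ on $\mathbb R^n\otimes\mathbb R^n$ and a matrix $A$ on $\mathbb R^n$ by
$$U_{(a,i),(b,j)}=t_{abij},\qquad A_{ab}=\sum_{i,j}t_{abij}\varphi_i\varphi_j.$$
Both are symmetric, and only $A$ depends on $x$. Flatness bounds the absolute row sums of $U$ by 1 and gives $|A_{ab}|\le1/n$. Thus
$$\|U\|\le1,\qquad\|A\|_{\mathrm F}\le1,\qquad\partial_aP(x)/n=\tfrac13\sqrt n\,(A\varphi)_a.\tag{6}$$

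To use Lemma 7 we must approximate $\sqrt n(A\varphi)_a$ by bilinear forms of bounded norm. By (6), $A$ has only a bounded number of large eigenvalues. We build one matrix, independent of $x$, that approximately projects onto their eigenspaces when it is supplied with $O(\log n)$ copies of $\varphi$.

Fix a rational $\eta\in(0,1/3)$, assume $n\ge1/\eta$, and let $\ell=\lceil2\eta^{-2}\ln(2n)\rceil$. Put $\Psi=\varphi^{\otimes\ell}$. Let $J$ be the isometry $v\mapsto v\otimes\Psi$ from $\mathbb R^n$ to $\mathbb R^n\otimes(\mathbb R^n)^{\otimes\ell}$.

**Lemma 9** *There is a constant $\Lambda$, depending only on $\eta$, such that one can compute from $P$ in time $n^{O(\ell)}$ a rational matrix $W$ on $\mathbb R^n\otimes(\mathbb R^n)^{\otimes\ell}$ with the following properties for every $x$.*

1. *$J^TWJ=q(A)$ for a real polynomial $q$, and $\|q(A)A-A\|\le3\eta$.*
2. *$\|W\|\le\Lambda$.*
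3. *$\|WJ\|_{\mathrm F}\le\Lambda+1$.*

**Proof:** Number the tensor factors $0,1,\dots,\ell$, and let $U_s$ act as $U$ on the factors $0$ and $s$. All matrix products over $s$ are taken with $s$ increasing from left to right. For $h:\{-1,1\}^\ell\to\mathbb C$ put
$$W_h=\sum_{S\subseteq[\ell]}\hat h(S)\prod_{s\in S}U_s.$$

Choose an even, 2-periodic $C^2$ function $\chi:\mathbb R\to[0,1]$ that is 0 on $[0,\eta]$ and 1 on $[2\eta,1]$. Take it piecewise polynomial with rational coefficients. Write $\chi(y)=\sum_{r\in\mathbb Z}a_re^{\mathrm i\pi ry}$. Since $\sum r^4|a_r|^2<\infty$, the number $\Lambda=\sum_r(1+\pi|r|)|a_r|$ is finite. Define
$$h_*(\xi)=\chi\Big(\frac1\ell\sum_s\xi_s\Big),\qquad W=W_{h_*}.$$
With $h_\alpha(\xi)=\exp(\mathrm i\alpha\sum_s\xi_s)=\prod_s(\cos\alpha+\mathrm i\xi_s\sin\alpha)$, we have
$$h_*=\sum_ra_rh_{\pi r/\ell},\qquad W_{h_\alpha}=\prod_s(\cos\alpha\,I+\mathrm i\sin\alpha\,U_s).\tag{7}$$

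Extend $\varphi_1'=\varphi$ to a real orthonormal basis $\varphi'_1,\dots,\varphi'_n$. Define $n\times n$ matrices $A_j$ by
$$U(v\otimes\varphi)=\sum_jA_jv\otimes\varphi'_j.$$
Then $A_1=A$. Each $A_j$ is symmetric, because the tensor is symmetric in its first two indices. Since $\|U\|\le1$,
$$\sum_jA_j^2\preceq I.\tag{8}$$

For $\mathbf j\in[n]^\ell$ define $n\times n$ matrices $X_h(\mathbf j)$ by
$$W_hJv=\sum_{\mathbf j}X_h(\mathbf j)v\otimes\varphi'_{j_1}\otimes\dots\otimes\varphi'_{j_\ell}.$$
Each product in $W_h$ acts on each factor $s\ge1$ at most once. So, with $S(\mathbf j)=\{s:j_s\ne1\}$,
$$X_h(\mathbf j)=\sum_{S\supseteq S(\mathbf j)}\hat h(S)\prod_{s\in S}A_{j_s}.\tag{9}$$

*Property 1.* Taking $\mathbf j=(1,\dots,1)$ in (9) gives $J^TWJ=q(A)$, where $q(y)=\sum_S\hat h_*(S)y^{|S|}$. For $|y|\le1$, $q(y)$ is the expectation of $h_*$ on independent signs of mean $y$. Thus $0\le q(y)\le1$. If $|y|\ge3\eta$, Hoeffding's inequality gives $1-q(y)\le e^{-\eta^2\ell/2}\le\eta$. Hence $|y(1-q(y))|\le3\eta$ on $[-1,1]$, which contains the spectrum of $A$.

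*Property 2.* Each $U_s$ is symmetric with norm at most 1, so each factor in (7) has norm at most 1. Therefore $\|W\|\le\sum|a_r|\le\Lambda$.

*Property 3.* For a family $X$ of matrices indexed by $\mathbf j$, write $\|X\|_2^2=\sum_{\mathbf j}\|X(\mathbf j)\|_{\mathrm F}^2$. Then $\|WJ\|_{\mathrm F}=\|X_{h_*}\|_2$. Let $X^0_h$ be the family obtained from (9) by replacing $A_1$ with zero:
$$X_h^0(\mathbf j)=\hat h(S(\mathbf j))\prod_{s\in S(\mathbf j)}A_{j_s}.$$
We bound $X^0_{h_*}$ and $X_{h_*}-X^0_{h_*}$ separately.

By (8), $\sum_{j\ne1}\|A_jE\|_{\mathrm F}^2\le\|E\|_{\mathrm F}^2$ for every matrix $E$. Apply this repeatedly for each value of $S(\mathbf j)$, ending with $\|I\|_{\mathrm F}^2=n$. Parseval's identity and Hoeffding's inequality for uniform signs give
$$\|X^0_{h_*}\|_2^2\le n\sum_S\hat h_*(S)^2=n\,\mathbb E\,h_*^2\le2ne^{-\eta^2\ell/2}\le1.\tag{10}$$

Next consider $h=h_\alpha$. Put
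$$L_1=\cos\alpha\,I+\mathrm i\sin\alpha\,A,\qquad L^0_1=\cos\alpha\,I,\qquad L_j=L_j^0=\mathrm i\sin\alpha\,A_j\quad(j\ne1).$$
Then $X_{h_\alpha}(\mathbf j)=L_{j_1}\cdots L_{j_\ell}$ and $X^0_{h_\alpha}(\mathbf j)=L^0_{j_1}\cdots L^0_{j_\ell}$. Their difference is
$$\sum_{s=1}^\ell L_{j_1}\cdots L_{j_{s-1}}\,(L_{j_s}-L^0_{j_s})\,L^0_{j_{s+1}}\cdots L^0_{j_\ell}.\tag{11}$$
The $A_j$ are real and symmetric, so (8) gives both $\sum_jL_j^*L_j\preceq I$ and $\sum_jL_j^0(L_j^0)^*\preceq I$. Hence, for every $E$,
$$\sum_j\|L_jE\|_{\mathrm F}^2\le\|E\|_{\mathrm F}^2,\qquad\sum_j\|EL^0_j\|_{\mathrm F}^2\le\|E\|_{\mathrm F}^2.$$
Use these inequalities to remove the outer factors of the $s$th term of (11), one at a time. The middle factor is $\mathrm i\sin\alpha\,A$ if $j_s=1$, and zero otherwise. So this term, as a family indexed by $\mathbf j$, has norm at most $|\sin\alpha|\,\|A\|_{\mathrm F}\le|\alpha|$. It follows that $\|X_{h_\alpha}-X^0_{h_\alpha}\|_2\le\ell|\alpha|$.

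Both families depend linearly on $h$. By (7),
$$\|X_{h_*}-X^0_{h_*}\|_2\le\sum_r\pi|r||a_r|\le\Lambda.$$
Together with (10), this proves property 3. □

**Lemma 10** *For fixed $\eta$, an $\eta$-net for a flat polynomial of degree at most four can be computed in time $n^{O(\log n)}$.*

**Proof:** By Lemma 8 we may assume that $P$ is homogeneous of degree four. It suffices to construct a $2\eta$-net for every rational $\eta\in(0,1/3)$.

Let $e_1,\dots,e_n$ be the standard basis, and define matrices $Y_a$, independent of $x$, by $Y_av=\sqrt n\,W(e_a\otimes v)$. For an assignment $x$ put $u=JA\varphi$, so that $\|u\|\le1$. By property 1 of Lemma 9, $u^TY_a\Psi=\sqrt n\,(q(A)A\varphi)_a$. Hence
$$\mathbb E_a\big|u^TY_a\Psi-\sqrt n(A\varphi)_a\big|\le\|q(A)A\varphi-A\varphi\|\le3\eta.\tag{12}$$

The $Y_a$ may have large norm. On the vectors we use, however, properties 2 and 3 give
$$\mathbb E_a\|Y_a^Tu\|^2=\|W^Tu\|^2\le\Lambda^2,\qquad\mathbb E_a\|Y_a\Psi\|^2=\|WJ\|_{\mathrm F}^2\le(\Lambda+1)^2.$$
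This allows us to truncate them. Take an integer $R\ge\Lambda(\Lambda+1)/\eta$ and put
$$Y_a'=Y_a(I+Y_a^TY_a/R^2)^{-1}.$$
A singular value $\sigma$ of $Y_a$ becomes $\sigma/(1+\sigma^2/R^2)\le R/2$, so $\|Y'_a\|\le R/2$. Also $Y_a-Y'_a=Y_a(Y_a')^TY_a/R^2$. By the Cauchy–Schwarz inequality,
$$\mathbb E_a|u^T(Y_a-Y'_a)\Psi|\le\frac1{2R}\,\mathbb E_a\|Y_a^Tu\|\,\|Y_a\Psi\|\le\eta.\tag{13}$$

Apply Lemma 7 to the matrices $Y'_a/R$ with accuracy $\eta/R$, and multiply the resulting list by $R$. By (12) and (13), for every $x$ the list contains some $g$ with
$$\mathbb E_a|g_a-\sqrt n(A\varphi)_a|\le5\eta.$$
By (6), the vectors $ng/3$ form a $2\eta$-net. Since $R$ is a constant and $M=n^{\ell+1}$, the running time is $n^{O(\log n)}$. □

This completes the proof of Theorem 4.

## 5 Conclusions

The results extend to maximization. A $\delta$-pair-dense instance has at least $\delta\lambda n^2/k$ constraints, and a random assignment satisfies each with probability at least $2^{-k}$. So part 1 of Theorem 4, applied to the complemented constraints, is an approximation scheme for the maximum. Combining this with Theorems 3 and 4 gives the following classification.

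**Corollary 11** *Let $\Pi$ be* Min CSP($f$) *for a fragile $f$, or* Max CSP($f$) *for any $f$. Under randomized ETH, $\Pi$ has a PTAS on $\delta$-pair-dense instances for every fixed $\delta>0$ if and only if $f$ has degree at most three. If $f$ has degree four, these instances have a scheme running in time $|F|^{O(1)}n^{O(\log n)}$. Under randomized Gap-ETH, for small enough $\delta$, the exponent $O(\log n)$ cannot be replaced by $o(\log n)$.*

In particular, in a linear instance $\Omega(n)$ reads of each variable give a PTAS for Min 3Sat and a quasi-polynomial scheme for Min 4Sat. The density condition of [BK00] asks for $\Omega(n^2)$ and $\Omega(n^3)$ reads respectively.

For degree $d\ge5$ we have proved only the lower bound. Section 4.1 does not use the degree, so a construction of nets in time $\exp(O(\log^{d-2}n))$ would give a matching scheme. We do not know whether such nets exist.
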